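Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE LIMIT LAW OF THE ABSOLUTE MINIMAL OF A RANDOM FUNCTIONAL ON THE SET OF FUNCTIONS WITH BOUNDED DERIVATIVE

**Abstract.** A centered Poisson noise with bounded marks is integrated over the region under a curve with $|y'|\le1$ and ends $(0,0)$, $(\ell,0)$, and the integral is minimized. For marks $\pm1$ this is the dual of the up-right matching problem. We prove that, as $\ell\to\infty$, the minimizing curve has a limit law on the transverse scale $\ell(\log\ell)^{-1/2}$, and the centered minimum has one on the scale $\ell(\log\ell)^{-1/4}$. The limit does not depend on the law of the normalized marks. It is the minimal of a renormalized action in a Brownian potential, which we construct and characterize by four properties. We also prove that the lattice minimizers of Otto, Palmieri and Wagner, known to be tight, converge to the same curve.

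---

We study the absolute minimum of the functional

$$I(\gamma)=\int_{x_0}^{x_1}F(x,\gamma(x))\,dx,\qquad F(x,y)=\int_0^y\xi(x,v)\,dv, \tag{1}$$

over the piecewise-smooth curves for which

$$|\gamma'|\le1,\qquad \gamma(x_0)=y_0,\quad \gamma(x_1)=y_1. \tag{2}$$

Here $\xi=\sum\eta_i\delta_{z_i}-(\mathbb E\eta)\,dx\,dy$. The points $z_i$ form a Poisson process of unit intensity, and the marks $\eta_i$ are independent and identically distributed, with $|\eta|\le b$ and $\mathbb E\eta^2=1$. The precise meaning of (1) is $I(\gamma)=\xi(\chi_\gamma)$, where

$$\chi_\gamma(x,y)=\mathbf 1_{x_0<x\le x_1}\,(\mathbf 1_{y<\gamma(x)}-\mathbf 1_{y<0}).$$

Let $U$ be the set of pairs of ends $u=(z_0,z_1)=(x_0,y_0;x_1,y_1)$ with $|u|=x_1-x_0>0$, and let $u_0=(0,0;1,0)$. For a noise or a function $f$, we write $f(\gamma)$ for its integral against $\chi_\gamma$, and $f(u)$ when $\gamma$ is the chord of $u$. Let $V(u)=\inf I$. Since the infimum need not be attained, any curve (2) with $I\le V+1$ will be called a minimal of (1).

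For smooth integrands, Krotov ([1]) finds the absolute minimal by pointwise minimization, whenever the resulting line can be approximated by admissible ones. The integrand (1) is too rough for this, and we ask instead for the law of the minimal.

The order of the minimum is known from the up-right matching theorem ([2–4]). For a lattice problem in which the bound (2) is replaced by a quadratic cost, Otto, Palmieri and Wagner ([5]) found the leading asymptotics of the minimum and proved tightness of the minimizers; see also ([6,7]). Leading asymptotics for related isoperimetric and matching problems are treated in ([8,9]). To our knowledge, no limit law for the minimizing curve has been obtained in any of these problems.

Following ([1]), pass to the integration constants $\tau=x-y$, $t=x+y$ of the equations $y'=\pm1$. Condition (2) becomes monotonicity of $\tau$ and $t$. Hence both (2) and area are preserved by translations and by the maps

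$$(\tau,t)\mapsto(\lambda\tau,t/\lambda),\qquad\lambda>0. \tag{3}$$

The joint law of $\xi$ and $M(u)=\xi(u)-V(u)\ge0$ is invariant under these maps. In particular,

$$\mathbb EV(u)=-m([u]),\qquad [u]=\sqrt{|u|^2-(y_1-y_0)^2},$$

for some function $m\ge0$. Concatenation of curves shows that $m$ is superadditive, hence nondecreasing. Moreover,

$$c\,\ell\log^{3/4}\ell\le m(\ell)\le C\ell\log^{3/4}\ell,\qquad \ell\ge2. \tag{4}$$

For symmetric marks $\pm1$ this is the theorem of ([2–4]): for $n$ uniform points in a square with independent random signs, the largest sum of signs over a lower layer has expectation of order $\sqrt n\log^{3/4}n$. Other marks reduce to this case. Reflection in the $x$-axis shows that $-\xi$ has the same $m$, so subtracting an independent copy of $\xi$ multiplies $m$ by a factor between 1 and 2. Bounded symmetric marks are then compared with signs by Jensen's inequality and the contraction principle.

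We now describe the limit. Let $W$ be white noise in the plane, and put

$$K(u)=\frac{(y_1-y_0)^2}{2|u|},\qquad \langle u\rangle=1+|y_0|+|y_1|,\qquad Q=\{u:\ z_0,z_1\in[-2,2]^2,\ |u|\ge\tfrac1{10}\}.$$

A continuous random function $S$ on $U$, defined jointly with $W$, will be called an *action* if, with $R=S-K-W$, it has the following properties.

**(A)** $S(z_0,z_1)=\min_y\,[S(z_0,(x,y))+S((x,y),z_1)]$ for $x_0<x<x_1$.

**(B)** The restrictions of $(W,S)$ to vertical strips with disjoint interiors are independent.

**(C)** The law of $(W,R)$ is invariant under translations and the shears $(x,y)\mapsto(x,y+vx)$.

**(D)** The function $e(r)=r^{-1}\mathbb ES(ru_0)$ satisfies $e(1)=0$, and for some $C_0$ and all $r,s>0$,

$$\mathbb P\Big(\sup_{u\in Q}\big|r^{-1}R(ru)-e(r)|u|\big|>s\Big)\le C_0\exp(-s^{4/3}/C_0).$$

A *minimal* of $S$ is a continuous curve along which $S$ is additive. Formally, $S$ is the minimum of $\frac12\int\gamma'^2dx+W(\gamma)$, corrected by an infinite multiple of $|u|$.

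**Theorem 1.** *An action exists. It is a function of $W$, and is almost surely unique. For a constant $\alpha>0$,*

$$\mathbb ES(u)=K(u)-\alpha|u|\log|u|.$$

*Each fixed $u$ has almost surely exactly one minimal. The minimal $\gamma_*$ for $u_0$ is nonzero with positive probability, and $S(u_0)$ is not constant.*

For $\ell\ge2$ put

$$\mu(\ell)=m(\ell)/\ell,\qquad a_\ell=\ell\mu(\ell)^{-1/3},\qquad w_\ell=\ell\mu(\ell)^{-2/3},$$

so that $a_\ell^2=\ell w_\ell$. Let $\tilde u$ be the image of $u$ under $(x,y)\mapsto(\ell x,w_\ell y)$, and let

$$S_\ell(u)=\frac{V(\tilde u)+m(\ell)|u|}{a_\ell}. \tag{5}$$

**Theorem 2.** *Let $\gamma_\ell$ be any measurably chosen minimal of (1), (2) from $(0,0)$ to $(\ell,0)$. As $\ell\to\infty$,*

$$\big(S_\ell,\ \gamma_\ell(\ell\,\cdot)/w_\ell\big)\longrightarrow(S,\gamma_*)$$

*in law, for uniform convergence on compact subsets of $U$ and on $[0,1]$. Also $\mu(\ell)\sim(\frac43\alpha\log\ell)^{3/4}$.*

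**Theorem 3.** *For integer $\ell$, let $B_i(y)=\ell\,W(\frac{i-1}\ell,\frac y\ell;\frac i\ell,\frac y\ell)$; these are independent two-sided Brownian motions. Let $h$ minimize*

$$H_\ell(h)=\sum_{i=1}^\ell\Big[\tfrac12(h_i-h_{i-1})^2+B_i(h_i)\Big],\qquad h_0=h_\ell=0. \tag{6}$$

*Then, in probability, $h_{\lfloor\ell x\rfloor}/\ell\to\gamma_*(x)$ uniformly on $[0,1]$, and $(\min H_\ell-\mathbb E\min H_\ell)/\ell\to S(u_0)$.*

Problem (6) is that of ([5]).

We first prove uniqueness and then construct $S$ from (5). This plan follows the work of Gwynne and Miller on the Liouville metric ([10]), as do the use of the Efron–Stein inequality and the steering of a minimal by shifting the noise. The modification argument goes back to ([11]). Counting coarse curves, and closing a fluctuation bound against a bound on the deviation of the minimal, are used in ([5]).

A family of random variables is *light-tailed* if it satisfies a common bound as in (D). Such a family has bounded exponential moments of every order.

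A *frame* of scale $r$ is a map $\varphi(x,y)=(\bar x+rx,\ \bar y+r(vx+y))$. Put

$$W^\varphi(f)=r^{-1}W(f\circ\varphi^{-1}),\qquad R^\varphi(u)=r^{-1}R(\varphi u)-e(r)|u|,\qquad S^\varphi=K+W^\varphi+R^\varphi .$$

The difference $r^{-1}S\circ\varphi-S^\varphi$ has the form $\Phi(z_1)-\Phi(z_0)$. Hence $S^\varphi$ is an action with the same $C_0$, its minimals correspond to those of $S$, and its law depends only on $r$.

A *lattice frame of level $k$* has $r=5^{-k}$ and sends $(0,0),(1,0)$ to $r(i,j),\,r(i+1,j')$, with integer $i,j,j'$. Its strip is $ri\le x\le r(i+1)$.

**Lemma 1.** *For each $T$ there is a light-tailed $Z$, with constants depending only on $C_0$ and $T$, such that for all $u$ in the strip $|x|\le T$,*

$$|R(u)|\le Z|u|^{2/3}\langle u\rangle,\qquad |S(u)-K(u)|\le Z|u|^{1/3}\langle u\rangle. \tag{7}$$

*The minimals for $u$ form a nonempty compact set. They satisfy $|\gamma|\le C(1+Z)$, uniformly for $u$ in a compact set.*

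**Proof.** Taking expectations in (D) gives $|e(r')-e(r)|\le C$ for $r/10\le r'\le r$. Hence $|e(r)|\le C(1+|\log r|)$.

If $r/5\le|u|\le r=5^{-k}$, then $u\in\varphi Q$ for a lattice frame with $|i|+|j|+|j'|\le C\langle u\rangle/r$. By a union bound, the supremum over all lattice frames of

$$\sup_Q|R^\varphi|\big/\log(2+|k|+|i|+|j|+|j'|)$$

is light-tailed. This proves the first inequality. The second follows from it and the standard Gaussian entropy bound for $W(u)$, whose variance is at most $|u|\langle u\rangle$.

If $S$ is additive along $p_0,\dots,p_n$, where $n\le3$, then (7) gives

$$\sum_iK(p_{i-1},p_i)\le K(p_0,p_n)+CZ\big(1+\max_i|y(p_i)|\big). \tag{8}$$

This yields the bound on $\gamma$, and then a Hölder bound with exponent $1/2$. A minimal is obtained by applying (A) at successive dyadic abscissas and extending by continuity. ∎

**Lemma 2.** *Let $S_n:U\to(-\infty,\infty]$ satisfy the triangle inequality and the following two conditions.*

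1. *For every $T$ there is a number $Z$ such that, on each compact set of pairs in $|x|\le T$, the second inequality (7) holds for $S_n$ when $n$ is large.*
2. *Whenever $u_n\to u\in U$, the ends of $u_n$ are joined by curves $\gamma_n$, continuous or with jumps tending to zero, such that the sum of $S_n$ over the chords of any partition is at most $S_n(u_n)+\varepsilon_n$, where $\varepsilon_n\to0$.*

*Then a subsequence of $S_n$ converges locally uniformly to a continuous $S$ satisfying (A). Along it, every such sequence $\gamma_n$ has uniformly convergent subsequences, and their limits are minimals of $S$.*

**Proof.** Fix $r\in(0,1]$ and write $q'=q+(r,0)$. For $p,q$ in any fixed bounded set and large $n$,

$$S_n(p,q)\ge S_n(p,q')-S_n(q,q')\ge\frac{(y_q-y_p)^2}{2(x_q-x_p+r)}-CZ(1+|y_p|+|y_q|).$$

With $r=1$ this shows that $\gamma_n$ cannot reach a sufficiently large fixed height. With small $r$ it then gives

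$$|\gamma_n(x)-\gamma_n(x')|^2\le C(|x-x'|+r)\qquad\text{for large }n.$$

Let $u_n=(z_0,z_1)$ and $|z_1'-z_1|\le r^2$. Let $p$ be the point of $\gamma_n$ with abscissa $x_1-r$. Then

$$S_n(z_0,z_1')-S_n(z_0,z_1)\le S_n(p,z_1')-S_n(p,z_1)+\varepsilon_n\le Cr^{1/3}+\varepsilon_n .$$

The other end is treated in the same way. The Arzelà–Ascoli argument now applies to both $S_n$ and $\gamma_n$. The limit $S$ satisfies the triangle inequality and is additive along the limit curves, which gives (A). ∎

For random $S_n$, let $Z_n(\mathcal K)$ be the best constant in the first condition on a compact set $\mathcal K$. It suffices that $\limsup_n\mathbb P(Z_n(\mathcal K)>s)\to0$ as $s\to\infty$, uniformly over $\mathcal K$ in a given strip. Indeed, we may pass to a subsequence and a Skorokhod representation in which the noise, the values $S_n(u)$ at rational $u$, and the $Z_n(\mathcal K)$ for exhausting sequences of $\mathcal K$ converge almost surely.

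**Lemma 3.** *The restriction of an action to a strip is a function of the noise in that strip. Any sequence of actions with the same $W$ and $C_0$ has a subsequence converging in probability, locally uniformly, to an action.*

**Proof.** Divide the strip of $u$ into $N$ equal strips, and let $u_1,\dots,u_N$ be the corresponding chords of a minimal. By (A), $S(u)$ is a function of the $N$ restrictions of $S$. By (B), these are independent given $W$.

Replace the $i$-th restriction by a conditionally independent copy, with remainder $R'$. Then $S(u)$ increases by at most $|R'(u_i)-R(u_i)|$. By Lemma 1 this has second moment at most $CN^{-4/3}$. The one-sided Efron–Stein inequality gives

$$\mathbb E\operatorname{Var}(S(u)\mid W)\le CN^{-1/3}\to0.$$

Together with (B), this proves the first assertion.

By Lemmas 1 and 2, a subsequence of $(W,S_n)$ converges in law to some $(W,S)$ satisfying (A). Properties (B)–(D) pass to the limit, so $S=\Psi(W)$ for a measurable $\Psi$. Approximating $\Psi$ in probability by continuous functions shows that $(\Psi(W),S_n)\to(S,S)$ in law. Thus $S_n\to\Psi(W)$ in probability. ∎

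Let $\gamma$ be a measurably chosen minimal for $u_0$. At level $k\ge0$ put $j_i=\lfloor5^k\gamma(i5^{-k})\rfloor$. For $0\le i<5^k$, let $\varphi_i$ be the lattice frame with indices $i,j_i,j_{i+1}$. In this frame the $i$-th chord of $\gamma$ belongs to

$$Q_1=\{(0,y_0;1,y_1):0\le y_0,y_1\le1\}.$$

**Lemma 4.** *For each lattice frame $\varphi$ of level $k$, let $Y_\varphi\ge0$ be a function of the noise in its strip. Then, with $C$ depending only on $C_0$,*

$$\mathbb E\,5^{-k}\sum_iY_{\varphi_i}\le C+\sup_\varphi\log\mathbb Ee^{Y_\varphi}.$$

**Proof.** Let $\Gamma_k=(j_i)$ have distribution $\nu$ and Shannon entropy $\mathcal H_k$. Jensen's inequality and the independence of the strips give

$$\mathbb E\sum_iY_{\varphi_i}-\mathcal H_k\le\log\mathbb E\big[\nu(\Gamma_k)e^{\sum_i Y_{\varphi_i}}\big]\le5^k\sup_\varphi\log\mathbb Ee^{Y_\varphi}. \tag{9}$$

It remains to show that $\mathcal H_k\le C5^k$. Let $Z_\varphi$ be the best constant in (7) for $S^\varphi$ in $0\le x\le1$. By Lemma 1, each entry of $\Gamma_{k+1}$ in the $i$-th strip differs by at most $C(1+Z_{\varphi_i})$ from an integer determined by $\Gamma_k$. An integer random variable $n$ has entropy at most $1+\mathbb E|n|$. Hence, by (9),

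$$\mathcal H_{k+1}\le\mathcal H_k+C5^k+\mathbb E\sum_iCZ_{\varphi_i}\le2\mathcal H_k+C5^k .$$

Since $\mathcal H_0=0$, the bound follows. ∎

Applying Lemma 4 to large multiples of $Y_\varphi$ gives two consequences.

**(a)** If the $Y_\varphi$ have bounded exponential moments of every order and tend to zero in probability as $k\to\infty$, uniformly in $\varphi$, then $\mathbb E\,5^{-k}\sum Y_{\varphi_i}\to0$. The same holds along a subsequence of levels.

**(b)** There is $\pi_0>0$ with the following property. If events $G_\varphi$, each depending on the strip of $\varphi$, have probability at least $1-\pi_0$, then $\mathbb E\,5^{-k}\sum\mathbf 1_{G_{\varphi_i}}\ge\frac12$.

A *shift* will mean a bounded measurable function $f$ with compact support. Let $S^f$ be the action evaluated at $W+f$. It is well defined, since the laws of $W+f$ and $W$ are equivalent.

**Lemma 5.** *For fixed $u$ and $f$, and any measurably chosen minimal $\gamma$ of $S$ for $u$, almost surely*

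$$S^f(u)\le S(u)+f(\gamma). \tag{10}$$

*Moreover, $|S^f-S|\le\|f\|_1$ on $U$, and the minimal for a fixed $u$ is almost surely unique.*

**Proof.** By a change of frame we may take $u=u_0$. For a lattice frame of level $k$, the restriction of $R^\varphi$ to $Q_1$ equals $\Psi_k(W^\varphi)$. Here $\Psi_k$ uses only the noise in $0\le x\le1$ and does not depend on $\varphi$. The shift changes that noise by a function $f_\varphi$ with $\|f_\varphi\|_2^2\le C5^{-k}$. Put

$$Y_\varphi=\sup_{Q_1}|\Psi_k(W^\varphi+f_\varphi)-\Psi_k(W^\varphi)|.$$

Translation of a fixed function of white noise is continuous in probability with respect to the $L^2$ norm of the shift. By Lemma 3 the family $\{\Psi_k\}$ is relatively compact in probability, and the Cameron–Martin densities of our shifts are bounded in $L^2$. Therefore $Y_\varphi\to0$ in probability, uniformly in $\varphi$. The exponential moments of $Y_\varphi$ are bounded, by the Cauchy–Schwarz inequality.

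Let $\gamma^{(k)}$ be the inscribed broken line of level $k$. The triangle inequality gives

$$S^f(u)\le S(u)+f(\gamma^{(k)})+5^{-k}\sum_iY_{\varphi_i}.$$

Now (a) yields (10). Applying (10) also to $W+f$ with the shift $-f$, and using continuity in $u$, we get $|S^f-S|\le\|f\|_1$.

Choose measurable minimals $\gamma^\pm$ maximizing and minimizing $f(\gamma)$. The function $\lambda\mapsto\mathbb ES^{\lambda f}(u)$ is differentiable, by the Cameron–Martin formula. By (10), its derivative at zero equals both $\mathbb Ef(\gamma^+)$ and $\mathbb Ef(\gamma^-)$. Thus $f$ takes the same value on all minimals. A countable dense family of shifts separates curves, so the minimal is unique. ∎

**Proof of uniqueness in Theorem 1.** Let $S,S'$ be two actions. By Lemma 3 they can be realized on the same $W$. Put $D=S-S'$ and $d_k=e(5^{-k})-e'(5^{-k})$, where $e'$ belongs to $S'$. Let $\gamma$ be the minimal of $S$ for $u_0$. For $x\in[0,1)$, let $X_k(x)$ be $5^k$ times the value of $D$ on the level-$k$ chord of $\gamma$ over $x$.

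*Step 1: $X_k$ converges.* Along $\gamma$, the function $S$ is additive and $S'$ is subadditive. Hence $X_k$ is a supermartingale when $x$ is uniform and independent of $W$, for the filtration generated by $W$ and the first $k$ base-5 digits of $x$.

Lemma 4 gives $\mathbb E|X_k-d_k|\le C$. Since $\mathbb EX_k\le\mathbb EX_0=0$, we obtain $d_k\le C$. Exchanging $S$ and $S'$ gives $|d_k|\le C$. Thus $X_k$ is bounded in $L^1$ and converges almost surely.

Let $P_k(\varepsilon)$ be the expected proportion of level-$k$ intervals for which the values of $X_{k+1}$ on the second and fourth subintervals differ by more than $\varepsilon$. We have shown that

$$P_k(\varepsilon)\to0\qquad\text{for every }\varepsilon>0. \tag{11}$$

*Step 2: a local discrepancy.* Regard $S$ and $S'$, seen in a frame of scale $5^{-k-1}$, as functions of the noise in that frame. By Lemma 3, along a subsequence of $k$ they converge in probability to two actions. Let $\bar D$ be the difference of these. We claim that

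$$\bar D(u_0)=0\quad\text{almost surely}. \tag{12}$$

Suppose not. Since its mean is zero, $\bar D(u_0)$ is not constant. By (B), (C) and continuity, there are $\varepsilon>0$ and $0<\delta<1/2$ for which the event

$$|\bar D(1,y_1;2,y_2)-\bar D(3,y_3;4,y_4)|>2\varepsilon\quad\text{for all }|y_1|,\dots,|y_4|\le\delta \tag{13}$$

has positive probability. It depends only on the noise over $[1,2]\cup[3,4]$.

By the Gaussian zero–one law ([12]), the translates of this event by a countable dense group of shifts supported in these strips cover a set of probability one. Choose finitely many such shifts $f_1,\dots,f_J$ so that, with probability greater than $1-\pi_0/4$, (13) holds for one of the noises $W+f_j$. Put $N=\max\|f_j\|_1$.

We need one more shift. Given $\Lambda>0$ and $0<\kappa\le1/4$, let

$$g(x,y)=\frac{4\Lambda}{\kappa\delta}\operatorname{sign}y$$

when $\delta/4<|y|<\delta/2$ and $x$ lies in one of the four intervals

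$$[1-\kappa,1],\quad[2,2+\kappa],\quad[3-\kappa,3],\quad[4,4+\kappa], \tag{14}$$

and let $g=0$ elsewhere. Then $\|g\|_1=8\Lambda$. Each interval (14) contributes a nonnegative amount to the value of $g$ on a curve. The amount is zero if the curve stays in $|y|\le\delta/4$ there, and it is $\Lambda$ if the curve stays in $|y|\ge\delta/2$.

For a lattice frame $\varphi$ of level $k$, work in the frame $z\mapsto\varphi(z/5)$, omitting superscripts. The strip of $\varphi$ becomes $0\le x\le5$. Let $G_\varphi$ be the event that:

1. $|S(u)-K(u)|\le Z_0\langle u\rangle$ throughout this strip;
2. for some $j$, (13) holds for the noise $W+f_j$, with $D,\varepsilon$ in place of $\bar D,2\varepsilon$;
3. $|W(f_j+g)|\le L$ for every $j$.

Choose $Z_0$ so that the first condition fails with probability at most $\pi_0/4$. Below, $\Lambda$ and $\kappa$ are chosen in terms of $Z_0,N,\delta$ only. Afterwards take $L$ large. Convergence in probability is preserved by each shift, so $\mathbb P(G_\varphi)\ge1-\pi_0$ for large $k$ in the subsequence.

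*Step 3: steering the minimal.* Suppose that $\varphi_i=\varphi$ and that $G_\varphi$ occurs with index $j$. Put $f=f_j+g$. Let $\hat\gamma$ be the minimal for $W+f$ with the same ends as $\gamma$, and let $u$ denote these ends in the present frame. We show that

$$|\hat\gamma(n)|\le\delta,\qquad n=1,2,3,4. \tag{15}$$

The curve $\gamma$ enters and leaves the strip at heights in $[0,5)$. Follow $\gamma$ outside the strip. Inside it, pass through the points of the $x$-axis at the ends of the intervals (14).

For small $\kappa$, (8) shows that the minimal of $S$ joining the two points of each interval stays in $|y|\le\delta/4$. So $S^f\le S$ on these four pairs, by (10). On the other pairs $S^f\le S+N$, by Lemmas 3 and 5. Consequently

$$S^f(u)\le S(u)+C_1,$$

where $C_1$ depends only on $Z_0$ and $N$.

On the other hand, (10) for the noise $W+f$ and the shift $-f$ gives $S(u)\le S^f(u)-f(\hat\gamma)$. Thus $g(\hat\gamma)\le C_1+N$. Take $\Lambda=C_1+N+1$. Then $\hat\gamma$ has a point with $|y|<\delta/2$ over each interval (14).

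The function $S^f$ satisfies the first condition of $G_\varphi$ with the constant $Z_1=Z_0+N+8\Lambda$, which does not depend on $\kappa$. Apply (8) to the points just found over the first two intervals, with the point of abscissa 1 or 2 between them. Do the same for the last two intervals. We obtain

$$\frac{(|\hat\gamma(n)|-\delta/2)_+^2}{2\kappa}\le CZ_1(1+|\hat\gamma(n)|).$$

For small $\kappa$ this implies (15).

*Step 4: counting.* Let $E_\varphi$ be the event that $\gamma$ satisfies (15) in the present frame, and that the values of $X_{k+1}$ on the second and fourth subintervals differ by more than $\varepsilon$. The shift $g$ does not change the noise over $[1,2]\cup[3,4]$. Step 3 therefore shows that $W+f_j+g\in E_\varphi$.

The third condition of $G_\varphi$ bounds the Cameron–Martin density. Summing over $j$, we get

$$\mathbb P(\varphi_i=\varphi,\ G_\varphi)\le C_2\,\mathbb P(E_\varphi),$$

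with $C_2$ independent of $k$ and $\varphi$.

For different frames with the same strip the events $E_\varphi$ are disjoint. Indeed, in the present units their axes differ at $x=1$ and $x=4$ by integers that are not both zero. Summing over $\varphi$ and using (b), we find $\frac12\le C_2P_k(\varepsilon)$. This contradicts (11) and proves (12).

*Step 5: conclusion.* By (12), (C) and continuity, $\bar D=0$ on $Q_1$. Hence (a) gives $\mathbb E|X_{k+1}-d_{k+1}|\to0$ along the subsequence. Thus, in probability,

$$D(u_0)\ge\int_0^1X_{k+1}\,dx=d_{k+1}+o(1).$$

The minimal of $S'$ gives the opposite inequality. So $D(u_0)$ is deterministic, and therefore zero.

Applying this in every frame shows that $D(u)$ is a deterministic continuous function of $|u|$. By (A) that function is additive. It vanishes at 1, so $D=0$. ∎

We return to problem (1), (2). Let $\gamma$ be a minimal from $z_0$ to $z_1$. Let $(p,q)$ be an admissible pair in the same strip, with $p$ and $q$ weakly on opposite sides of $\gamma$. Every curve from $p$ to $q$ meets $\gamma$. Exchanging the two curves at a meeting point, as is customary in last-passage percolation, gives

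$$V(z_0,q)+V(p,z_1)\le V(z_0,z_1)+V(p,q)+1. \tag{16}$$

Set $a_\ell=a_2$ for $\ell<2$. By (4), $a_{\ell'}\le Ca_\ell$ whenever $\ell'\le\ell$.

**Lemma 6.** *Let $z_0=(0,0)$, $z_1=(\ell,0)$, $\ell\ge2$, and $M=M(z_0,z_1)$. For $s>0$ and $0\le x\le\ell$,*

$$\mathbb P(|M-m(\ell)|>sa_\ell)\le Ce^{-cs^{4/3}}+Ce^{-csa_\ell}, \tag{17}$$

$$\mathbb P\big(|\gamma(x)|\ge sw_\ell\text{ for some minimal }\gamma\big)\le Ce^{-cs^2}. \tag{18}$$

**Proof.** Fix $\ell_1$. Let $B\ge1$ be the least number such that $\mathbb E\exp(|M-m(\ell)|/(Ba_\ell))\le2$ for all $\ell\le\ell_1$. It is finite because the marks are bounded. We shall bound $B$ independently of $\ell_1$. Bounded values of $\ell$ contribute only a constant, so let $\ell$ be large.

Let $p=(x,y)$ be a point accessible to the curves (2), with $|y|=sw_\ell$. Put $q=(\ell,y)$ and

$$T_p=V(z_0,q)+V(p,z_1)-V(z_0,z_1)-V(p,q).$$

For $s\ge1$, monotonicity, superadditivity and (4) give

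$$\mathbb ET_p\ge m(\ell)-m\big(\sqrt{\ell^2-y^2}\big)\ge m\big(y^2/(2\ell)\big)\ge cs^2a_\ell.$$

The fluctuation of $T_p$ consists of four centered values of $M$ and four chord integrals, each of the latter having variance at most $sa_\ell^2$. The definition of $B$ and Bernstein's inequality give, for all $s>0$,

$$\mathbb P(T_p\le1+4b)\le Ce^{-cs^2/B}. \tag{19}$$

If a minimal passes through $p$, or beyond it as seen from the $x$-axis, then $T_p\le1$ by (16). Adding a marked point at $p$ changes each value of $V$ by at most $b$. It changes $M$ only if a minimal of the old or the new configuration passes through or beyond $p$. Hence the change of $M$ is at most $b\,\mathbf 1\{T_p\le1+4b\}$ in absolute value.

By the Poisson Clark–Ocone formula ([13]), $M-m(\ell)$ is the compensated integral of the conditional expectation of this change, given the noise to the left of $p$. It is therefore the terminal value of a martingale with jumps at most $b$. Let $A$ be the predictable variation. Minkowski's inequality and (19) give, for $n\ge1$,

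$$\|A\|_{L^n}\le b^2\int\mathbb P(T_p\le1+4b)^{1/n}\,dp\le Ca_\ell^2\sqrt{Bn}.$$

Thus $\mathbb P(A>va_\ell^2\sqrt B)\le Ce^{-cv^2}$. Freedman's inequality, in the continuous-time form of ([14]), states that

$$\mathbb P(|M-m(\ell)|\ge t,\ A\le\sigma^2)\le2\exp\Big(-\frac{t^2}{2(\sigma^2+bt)}\Big).$$

Taking $v=s^{2/3}$, we obtain (17) with $sa_\ell B^{1/4}$ in place of $sa_\ell$ on the left. Hence $B\le CB^{1/4}$, so $B\le C$. This proves (17), and (19) then gives (18). ∎

**Lemma 7.** *For $0\le\theta\le1$ we have $|m(\theta\ell)-\theta m(\ell)|\le Ca_\ell$.*

**Proof.** Write $\Delta(t,d)=m(t+d)-m(t)$. Let $\ell=t+d$ be large and $\ell/20\le x\le t$. Take $p=(t-x,-sw_\ell)$ and $q=(t,sw_\ell)$, where $s$ is a large constant.

By (18), inequality (16) holds with probability at least $1/2$. By (17) and Chebyshev's inequality, each of its four values of $V$ is within $Ca_\ell$ of its mean with probability at least $9/10$. Therefore

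$$\Delta(t,d)\le m(x+d)-m(x-h_\ell)+Ca_\ell,\qquad h_\ell=80s^2w_\ell^2/\ell. \tag{20}$$

First take $d=h_\ell$. There are at least $c\ell/h_\ell$ disjoint intervals $[x-h_\ell,x+h_\ell]$ with $\ell/4\le x\le\ell/2$. On one of them the increment of $m$ is at most $C\mu(\ell)h_\ell\le Ca_\ell$. Thus

$$m(\ell)-m(\ell-h_\ell)\le Ca_\ell$$

for all large $\ell$. Since $h_\ell$ has order $\ell/\log\ell$, a bounded number of applications of this estimate removes $h_\ell$ from (20):

$$\Delta(t,d)\le\Delta(x,d)+Ca_{t+d},\qquad (t+d)/20\le x\le t. \tag{21}$$

For bounded $t+d$ this is trivial.

By (21),

$$\Delta(d,d)=\Delta(d,\tfrac d2)+\Delta(\tfrac{3d}2,\tfrac d2)\le2\Delta(\tfrac d2,\tfrac d2)+Ca_d,$$

that is, $m(2d)-2m(d)\le m(d)-2m(d/2)+Ca_d$. Iterating down to bounded $d$ gives $m(2d)-2m(d)\le Ca_d$. For $t\ge d$, use (21) repeatedly with $x=\max(t/2,d)$, until the first argument equals $d$ or is bounded. This yields

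$$|m(t+d)-m(t)-m(d)|\le Ca_{t+d}.$$

Consequently the bounded function $\rho(\theta)=m(\theta\ell)-\theta m(\ell)$ satisfies

$$|\rho(\theta)+\rho(1-\theta)|\le Ca_\ell,\qquad|2\rho(\theta)-\rho(2\theta)|\le Ca_\ell\quad(\theta\le\tfrac12).$$

Hence $\sup|\rho|\le\frac12\sup|\rho|+Ca_\ell$. ∎

Put $e_\ell(r)=r^{-1}\mathbb ES_\ell(ru_0)=\mu(\ell)^{1/3}(\mu(\ell)-\mu(r\ell))$. Iterating Lemma 7 gives, for large $\ell$,

$$|e_\ell(r)|\le C(1+|\log r|),\qquad\ell^{-2/3}\le r\le\ell. \tag{22}$$

**Proof of Theorem 2 and completion of Theorem 1.** Let $W_\ell$ be the noise $\xi/a_\ell$ in the coordinates $(x/\ell,y/w_\ell)$. Then $S_\ell=K_\ell+W_\ell+R_\ell$, where

$$K_\ell(u)=\frac{\mu(\ell)(\ell|u|-[\tilde u])}{a_\ell},\qquad R_\ell(u)=\frac{\mu(\ell)[\tilde u]-M(\tilde u)}{a_\ell}.$$

We have $K_\ell\to K$ locally uniformly. By the central limit theorem for Vapnik–Chervonenkis classes ([15]), $W_\ell\to W$ in law, uniformly over all chords in a bounded region.

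We first prove that, for every compact $\mathcal K\subset U$,

$$\limsup_{\ell\to\infty}\mathbb P\big(\sup_{\mathcal K}|R_\ell|>s\big)\le C_{\mathcal K}\exp(-s^{4/3}/C_{\mathcal K}). \tag{23}$$

It suffices to prove this for $S_\ell$. Take a large fixed $j_0$, and take $J$ with $2^J$ of order $\ell^{1/2}$. For $j_0\le j\le J$, choose the points of $2^{-j}\mathbb Z^2$ nearest to $z_0+(4\cdot2^{-j},0)$ and to $z_1-(4\cdot2^{-j},0)$. Join $z_0$ to $z_1$ through these points in order.

On the two end links, $S_\ell\le W_\ell+C\mu(\ell)^{4/3}2^{-J}$, and the right side tends to zero uniformly in probability. Every other link has bounded slope and length of order $2^{-j}$ for some $j$. The chain has at most three links for each $j$, and each is one of at most $C4^j$ possible links.

By (22), the mean of $S_\ell$ on such a link is at most $Cj2^{-j}$. By (17) and Bernstein's inequality, for $s\ge C$ the value of $S_\ell$ exceeds $sj2^{-j/2}$ with probability at most

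$$Ce^{-c(sj)^{4/3}}+Ce^{-c\ell^{1/2}}.$$

A union bound and the triangle inequality give the required upper tail of $\sup_{\mathcal K}S_\ell$. For the lower tail, take fixed points $z_\pm$ on the $x$-axis, to the left and right of all the pairs in $\mathcal K$, and use

$$S_\ell(z_0,z_1)\ge S_\ell(z_-,z_+)-S_\ell(z_-,z_0)-S_\ell(z_1,z_+).$$

This proves (23).

In the rescaled coordinates, every shear is a locally uniform limit of maps (3), and these preserve the law of $(W_\ell,R_\ell)$. Also $a_{r\ell}/a_\ell\to r$ and $w_{r\ell}/w_\ell\to r$, by (22). Apply (23) at length $r\ell$ to a compact neighborhood of $Q$. For every frame $\varphi$ of scale $r$ we get

$$\limsup_{\ell\to\infty}\mathbb P\Big(\sup_{u\in Q}\big|r^{-1}R_\ell(\varphi u)-e_\ell(r)|u|\big|>s\Big)\le Ce^{-cs^{4/3}}, \tag{24}$$

with constants independent of $\varphi$.

Repeat the union bound of Lemma 1 over the finitely many lattice frames needed to cover a given compact set. By (22) and (24), its constants depend only on the strip. This gives the first condition of Lemma 2 in its random form. The minimals of (1) give the second, with error $1/a_\ell$.

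Thus every sequence $\ell\to\infty$ has a subsequence along which $(W_\ell,S_\ell)$ converges in law to a pair $(W,S)$ satisfying (A). Property (B) is inherited from the Poisson process, and (C) from translations and the maps (3). By (17), $e_\ell(r)\to e(r)$, so (24) gives (D).

Hence an action exists. By uniqueness, the whole family converges to it. Lemmas 2 and 5 give the joint convergence of the minimals to $\gamma_*$.

Since $S^\varphi$ is also an action, uniqueness gives $e(rr')=e(r)+e(r')$. The function $e$ is locally bounded, so $e(r)=-\alpha\log r$ for some $\alpha$. From $e_\ell(2)\to e(2)$ we obtain

$$\mu(2\ell)^{4/3}-\mu(\ell)^{4/3}\to\tfrac43\alpha\log2.$$

Therefore $\mu(\ell)^{4/3}/\log\ell\to\frac43\alpha$, and $\alpha>0$ by (4).

If $\gamma_*(1/2)=0$ almost surely, additivity would give $0=\mathbb ES(u_0)=\alpha\log2$, which is impossible. If $S(u_0)$ were constant, (10) applied to $\pm f$ would give $f(\gamma_*)=0$ for all shifts, and so $\gamma_*=0$. ∎

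**Proof of Theorem 3.** For pairs with integer abscissas, let $V(u)$ be the minimum of the sum in (6) over $x_0<i\le x_1$ with the given ends. Let $\xi(u)$ be the sum of the $B_i$ along the chord, and put $M=\xi+K-V\ge0$.

The law of $M$, jointly with the noise, is invariant under shears and under translations preserving integer abscissas. Thus $\mathbb EV(u)=K(u)-m(|u|)$, with $m$ nonnegative and superadditive. Take $a_\ell=w_\ell=\ell$ in (5). The preceding proof applies with the following changes.

*A crude bound.* For fixed $T$ and $\epsilon>0$, Brownian scaling shows that

$$N_\ell=\sum_{|i|\le T\ell}\sup_y\big(|B_i(y)|-\epsilon y^2/\ell^2\big)$$

has mean $O(\ell^{5/3})$. Consider a minimizer in $|x|\le T\ell$ with ends at heights $O(\ell)$, and put $\mathcal D=\sum(h_i-h_{i-1})^2$. Then $\max h_i^2\le C\ell^2+4T\ell\mathcal D$. For small $\epsilon$, comparison with the chord gives $\mathcal D+M\le C(N_\ell+\ell)$. Hence $m(\ell)=O(\ell^{5/3})$, and the steps of all such minimizers are $o(\ell)$ in probability.

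*Inequality (16).* Two broken lines that cross between consecutive integers can be exchanged without increasing the sum of their squared steps. So (16) holds for integer abscissas.

*Lemma 6.* The formula for $\mathbb EV$ gives $\mathbb ET_p\ge y^2/(2\ell)$ directly, without (4). The derivative of $M$ with respect to the noise at $p$ is bounded by $\mathbf 1\{T_p\le1\}$. The Brownian Clark–Ocone formula replaces the Poisson one, and the martingale has no jumps.

*Lemma 7.* For integer arguments, (20) holds with $h_\ell=0$, since the four values of $K$ are $O(\ell)$. Taking $d=1$ and averaging over $x$ gives $m(\ell)-m(\ell-1)\le C\ell$, by the crude bound. Extend $m$ by linear interpolation. Then (21) holds for real arguments, and the rest of the proof is unchanged. We obtain (22), and also $\mu(\ell)=O(\log\ell)$.

*Passage to the limit.* Extend $V$ to real abscissas by taking integer parts. When these coincide, put $V=0$ for equal heights and $V=\infty$ otherwise. Regard the minimizers as step functions. By the crude bound they satisfy the second condition of Lemma 2. The chord integrals $W_\ell$ converge to $W$ locally uniformly in probability, by the Gaussian entropy bound. On the end links in the proof of (23) we now have $S_\ell\le W_\ell+C(1+\mu(\ell))2^{-J}$, which again tends to zero. Shears take the place of the maps (3) in (24).

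Thus every limit in law of $(W,S_\ell)$ is an action, and so is the action of Theorem 1. The rescaled minimizers converge jointly to $\gamma_*$. Since the limit is a function of $W$, the last argument of Lemma 3 gives convergence in probability. ∎

For symmetric marks $\pm1$, Theorem 2 has the following meaning. Let $G$ be the square swept out by the curves (2) from $(0,0)$ to $(\ell,0)$. Match as many negative points $z\in G$ as possible to distinct positive points $z'\in G$ with $y-y'\ge|x-x'|$. By Hall's theorem, the number of negative points left unmatched is

$$m(\ell)-\xi(G\cap\{y<0\})-a_\ell S_\ell(u_0).$$

The second term has order $\ell$ and is asymptotically normal. Theorem 2 gives the limit law of the third term, whose order is $\ell(\log\ell)^{-1/4}$. It also gives the limit law of the boundary of any lower layer on which Hall's condition fails the most.

The restriction to the constraint $|y'|\le1$ and the integrand (1) was used through the exact symmetry (3). We make no claim for general $F(x,y,p)$ and $g(x,y,p)$ as in ([1]), and we do not compute the value of $\alpha$.

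## CITED LITERATURE

1. V. F. Krotov, On the absolute minimum of functionals on a set of functions with bounded derivative, *DAN* (1961).
2. P. W. Shor, *Combinatorica*, **6**, 179 (1986).
3. T. Leighton, P. Shor, *Combinatorica*, **9**, 161 (1989).
4. W. T. Rhee, M. Talagrand, *Math. Oper. Res.*, **13**, 606 (1988).
5. F. Otto, M. Palmieri, C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471.
6. B. Dembin, D. Elboim, R. Peled, Minimal surfaces in strongly correlated random environments, preprint (2025).
7. F. Otto, M. Palmieri, Quantitative homogenization of the maximal action of curves in a Brownian potential, arXiv:2604.27519.
8. X. Cheng, F. Otto, M. Palmieri, Asymptotics of a planar isoperimetric problem with a white-noise volume term, arXiv:2609.08726.
9. X. Cheng, F. Otto, M. Palmieri, A. Wachtel, A geometrically linear approximation of min-max optimal matching, arXiv:2609.08680.
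10. E. Gwynne, J. Miller, *Invent. Math.*, **223**, 213 (2021); Local metrics of the Gaussian free field, *Ann. Inst. Fourier*, **70** (2020).
11. J. van den Berg, H. Kesten, *Ann. Appl. Probab.*, **3**, 56 (1993).
12. V. I. Bogachev, *Gaussian Measures*, Amer. Math. Soc. (1998).
13. G. Last, M. D. Penrose, *Stochastic Process. Appl.*, **121**, 1588 (2011).
14. S. van de Geer, *Ann. Statist.*, **23**, 1779 (1995).
15. A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer (1996).
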